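# Optimal Error Decay in Hypothesis Testing with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner reads $n$ independent samples from one of two known distributions and keeps one of $w$ states between samples. Its update rule may depend on time. How fast can its error decay when $w$ is fixed? We answer this question for every $w$ and every pair of distributions with a common finite support. Two states cannot drive the error to zero. For an explicit constant $\gamma$ of the pair, the optimal error is $n^{-\gamma+o(1)}$ with three states and $\exp(-n^{\gamma/(2\gamma+1)+o(1)})$ with four. With $w\ge5$ states it is $\exp\big(-\sqrt n/(\ln^{(w-4)}n)^{1/(2\gamma)+o(1)}\big)$, so each further state adds one iteration of the logarithm. We also determine the corresponding hierarchy for Gaussian samples. The lower bounds treat the learner's Bayes risk as a concave function with a bounded number of linear pieces.

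## 1 Introduction

Testing between two distributions is the simplest learning problem, and with unlimited memory its error decays exponentially. Cover [2] discovered in 1969 that four states and a time-varying update rule already drive the error to zero. Koplowitz [4] reduced the number to three. The same model describes a tandem network, in which each agent sees one sample and passes one of $w$ messages to the next agent.

These results leave open how fast learning can be. Tay, Tsitsiklis and Win [6] showed that the decay in tandems is subexponential. To our knowledge, the optimal rate has not been determined for any $w\ge3$, even for a biased coin.

We take the view of counting linear pieces from the work of Liu and Liang [1] on Relu approximation of convex functions. They discard everything about a network except its number of linear pieces, and bound the pieces one at a time. The best approximation then shares the error equally among the pieces. Pieces can also be counted for a learner. Its Bayes risk is a concave piecewise linear function of the prior, with one break point per state. Each new sample improves this function, and the learner must approximate the result using $w$ break points again. We bound the progress at each break point separately.

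Our contributions are the following.

1. For distributions with a common finite support, we determine the optimal error decay for every fixed $w$, including the exact power in each rate.
2. We prove a lower bound for arbitrary mutually absolutely continuous distributions. If both Kullback–Leibler divergences are finite, the error is at least $\exp(-o(\sqrt n))$ for every fixed $w$.
3. We give explicit tests matching the lower bounds, for finite supports and for Gaussians.

Section 2 fixes notation. Section 3 states the main theorem and proves the lower bounds. Section 4 constructs the tests and lists the resulting rates. Section 5 concludes.

### 1.1 Related work

Hellman and Cover [3] found the limiting error of time-invariant machines; see the survey [8]. Cover, Freedman and Hellman [5] studied finite samples, and the two-state Gaussian rate $\exp(-\Theta(\sqrt{\ln n}))$ goes back to them. Whether learning occurs at all in long chains of agents is studied further in [7].

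The closest work is [6]. For binary messages and finite divergences, it bounds the error below by $\exp(-cn^{d})$ for every $d>1/2$. Under an additional condition, it gives $\exp(-c(\ln n)^d)$ for every $d>1$. We improve the first bound and prove it for every $w$. Our constructions show that its exponent $1/2$ is correct for five messages, and that the second bound does not extend to four.

Work on the coin problem [9, 10, 11] concerns constant error and a bias tending to zero. We fix the distributions and let the error tend to zero. Wu, Wang and Deng [12] bound finite-state Gaussian tests of constant power, whereas we require both errors to be small.

Three ingredients come from this literature. Tests based on long runs are due to [2, 4]. AND/OR amplification, and the role of the product of the two error exponents, go back to Moore and Shannon [13]. Reducing the number of states by randomly forcing collisions is the idea of Brody and Verbin [9] and Steinberger [10]. The main new ingredient is a cost, the tail area of the risk curve, that can be followed through these reductions when the error is exponentially small.

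## 2 Preliminaries

We write $\ln^{(k)}$ for the $k$-fold logarithm, with $\ln^{(0)}x=x$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $L$.

**Tests.** A $w$-state test starts in a fixed state. At time $t$ it computes its next state in $[w]$ from its current state and the sample $X_t$. The rule may be randomized and may depend on $t$ and $n$. The last state determines a decision between $P$ and $Q$. The *error* is the sum of the two error probabilities. Let $N_w(L)$ be the least $n$ for which error at most $e^{-L}$ is possible.

**Risk curves.** An *experiment* $\mathcal E=(P,Q)$ is the pair of laws of an observation. Put

$$R(s)=\int\min(dP,e^s\,dQ),\qquad \psi(s)=\ln\frac{\min(1,e^s)}{R(s)},\qquad A_d(\mathcal E)=\int_{|s|>d}\psi(s)\,ds .$$

We call $A=A_0$ the *area*. The least error of a decision based on the observation is $R(0)$. For an observation with $w$ values, $R$ is a concave piecewise linear function of $e^s$ with at most $w$ break points.

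Passing the observation through a channel cannot increase $\psi$. Exchanging $P$ and $Q$ replaces $\psi(s)$ by $\psi(-s)$. Since $R(s)$ is nondecreasing and $e^{-s}R(s)$ is nonincreasing, $\psi$ is 1-Lipschitz and decreases away from $0$. Hence

$$A_d\ge(\psi(0)-d)_+^2,\qquad A_d\ge d\,(\psi(2d)+\psi(-2d)),\qquad A\le A_d+2d\,\psi(0).\tag{2.1}$$

We also write $\delta(s)=1-e^{-\psi(s)}$. For $s\ge0$ this equals $\int(dP-e^s\,dQ)_+$, and symmetrically for $s\le0$.

Let $Z=\ln(dQ/dP)$. Suppose that $|Z|\le h$, where $h\ge1$, and that one outcome has probability at least $1-\pi$ under both laws. Then, under both laws,

$$\mathbb E|Z|\le3h\pi.\tag{2.2}$$

This is trivial for $\pi\ge1/2$. Otherwise $|Z|\le2\pi$ at that outcome.

**Programs.** A *program* of width $j$ and length $n$ has a start state, $n$ steps, and a final decision map $[j]\to\{1,2\}$. A step is a pair $K=(K^P,K^Q)$ of $j\times j$ stochastic matrices with the same support. The state moves according to the matrix of the true hypothesis. Each row of a step is an experiment, and we define

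$$\operatorname{cost}_d=\sum_{\text{steps}}\ \sum_{\text{rows}}A_d(\text{row}).$$

If $P$ and $Q$ are mutually absolutely continuous, a $w$-state test is a program of width $w$ with

$$\operatorname{cost}_d\le nw\,A_d(P,Q).\tag{2.3}$$

The *overlap* of an entry is $O(i,z)=\min(K^P(i,z),K^Q(i,z))$. A *collision of weight* $\varepsilon$ is a non-injective map $F:[j]\to[j]$ with $O(i,F(i))\ge\varepsilon$ for all $i$. Weight zero is allowed.

## 3 Optimal Error of Finite-State Tests

### 3.1 The optimal sample size

For distinct $P,Q$ with common finite support $\mathcal X$, define $\gamma\in(0,\infty)$ by

$$1+\gamma=\max_{\emptyset\ne E\subsetneq\mathcal X}\ \max\left\{\frac{\ln P(E)}{\ln Q(E)},\ \frac{\ln Q(E)}{\ln P(E)}\right\}.\tag{3.1}$$

**Theorem 1.** *Fix $w$ and let $L\to\infty$.*

*(a) If $P\ne Q$ have a common finite support, then $N_2(L)=\infty$ for large $L$, and for every $w\ge3$,*

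$$N_w(L)=L^2\exp\Big(\big(1/\gamma+o(1)\big)\ln^{(w-3)}L\Big).$$

*(b) If $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$, then for every $w\ge2$,*

$$N_w(L)=L^2\exp\Big(\Theta\big((\ln^{(w-2)}L)^2\big)\Big).$$

The lower bound in (b) is proved in Section 3.2 and that in (a) in Section 3.3. The upper bounds are proved in Section 4.

### 3.2 A lower bound for arbitrary distributions

**Theorem 2.** *For every $j\ge2$ there are $C_j,L_j$ with the following property. A program of width $j$, length $n$ and error at most $e^{-L}$, where $L\ge L_j$, satisfies*

$$L^2\le C_j\big(\operatorname{cost}_d+n\exp(-e^d)\big),\qquad d=\tfrac1{12}\ln^{(j-2)}L .$$

The proof uses four lemmas. The first bounds the progress of a step one break point at a time.

**Lemma 1.** *Let a state $M$ have probabilities $x_i$ under $P$ and $y_i$ under $Q$, and put $\lambda_i=\ln(y_i/x_i)$ for the reachable states. Let $M'$ result from a step with rows $\mathcal E_i$. Then*

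$$\psi_{M'}(s)\le\psi_M(s)+\max_i\psi_{\mathcal E_i}(s+\lambda_i).\tag{3.2}$$

*In particular, the last state of a program has area at most $\operatorname{cost}_0$.*

*Proof.* Observing $M$ as well as $M'$ can only lower the risk. So

$$R_{M'}(s)\ge\sum_ix_iR_{\mathcal E_i}(s+\lambda_i)=\sum_i\min(x_i,e^sy_i)\,e^{-\psi_{\mathcal E_i}(s+\lambda_i)},$$

which gives (3.2). Now bound the maximum by the sum, integrate over $s$, and add over the steps. □

**Lemma 2.** *A program of width two and error at most $e^{-L}$, where $L\ge3$, has $\operatorname{cost}_{L/8}\ge L^2/64$.*

*Proof.* Let $\psi_t$ belong to the state at time $t$, so $\psi_n(0)\ge L$. Let $\tau-1$ be the last time with $\psi_t(0)<L/2$.

If $\psi_\tau(0)\ge3L/4$, then by (3.2) some row of step $\tau$ has $\psi(0)\ge L/4$. The claim follows from (2.1).

Otherwise $\psi_n-\psi_\tau\ge L/8$ on $[-L/8,L/8]$. At each time $t\ge\tau$, one state has $x_i\ge1/2$ and $y_i\le e^{-L/2}$, and the other satisfies the reverse. Thus both have $|\lambda_i|\ge L/4$. Integrating (3.2) over $[-L/8,L/8]$ and adding over the steps after $\tau$ gives $L^2/32\le\operatorname{cost}_{L/8}$. □

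We next describe how to *cut* a program of width $j\ge3$. Fix $\kappa\in(0,1/2]$ and a collision $F_t$ of weight $\varepsilon_t$ for each step. Identifying $F_t$ with its matrix, write under both hypotheses

$$K_t=\kappa\varepsilon_tF_t+(1-\kappa\varepsilon_t)K_t'.\tag{3.3}$$

The *uncut step* $K_t'$ is a pair of stochastic matrices. Each of its entries is between half and twice the corresponding entry of $K_t$.

Cut step $t$ independently with probability $\kappa\varepsilon_t$. Use $F_t$ if it is cut and $K_t'$ otherwise, and regard the final decision as one more cut. The pattern of cuts is independent of the hypothesis, so the original error is the average of the conditional errors.

A *block* is a maximal, possibly empty, run of uncut steps together with the following cut. The image of a cut lies in a set of $j-1$ states. Choose such a set for each cut, and one containing the start state. For a fixed pattern, the blocks are then the steps of a program of width $j-1$ and length at most $n+1$.

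**Lemma 3.** *Let $G\ge1$. Suppose that row $i$ of each $K_t'$ is generated, by a map not depending on the hypothesis, from two observations $W_{t,i},Y_{t,i}$ that are independent under each hypothesis. Suppose that the log-likelihood ratio $Z_{t,i}$ of $Y_{t,i}$ satisfies, under both hypotheses,*

$$|Z_{t,i}|\le G,\qquad\mathbb E|Z_{t,i}|\le G\varepsilon_t .$$

*Put $a=\sum_{t,i}A(W_{t,i})$ and $u=\kappa/(4jG)$. Then for each $D>0$, some pattern gives a program of width $j-1$ with at most three times the error and with*

$$\operatorname{cost}_D\le6ja+12j(n+1)u^{-2}e^{-uD}.$$

*Proof.* Fix a block and one of its rows. Draw all the $Y_{t,i}$ of its uncut steps independently in advance. Call the collection $Y$; its log-likelihood ratio is $Z=\sum Z_{t,i}$. Given $Y$, each row of an uncut step is a function of $W_{t,i}$. By Lemma 1, the conditional output experiment $\mathcal E_Y$ has area at most $a'$, the block's share of $a$.

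Revealing $Y$ lowers the risk, so the row of the block has $R(s)\ge\mathbb E_PR_{\mathcal E_Y}(s+Z)$. For $s>0$, Jensen's inequality gives

$$\psi(s)\le\mathbb E_P\big[\psi_{\mathcal E_Y}(s+Z)+(-s-Z)_+\big].$$

Integrate over $s>D$, and argue symmetrically for $s<-D$. This yields

$$A_D(\text{row})\le2a'+\max_{H\in\{P,Q\}}\mathbb E_H(|Z|-D)_+^2.\tag{3.4}$$

Let $\Xi$ be the sum of $\varepsilon_t$ over the uncut steps of the block. Since $uG\le1$, we have $\mathbb Ee^{u|Z_{t,i}|}\le1+2uG\varepsilon_t$, and hence $\mathbb Ee^{u|Z|}\le e^{\kappa\Xi/2}$. The last term of (3.4) is therefore at most $2u^{-2}e^{-uD}e^{\kappa\Xi/2}$.

For the uncut run beginning at any fixed position, $\Pr(\Xi\ge x)\le e^{-\kappa x}$ over the pattern. So $\mathbb Ee^{\kappa\Xi/2}\le2$. There are $n+1$ starting positions and fewer than $j$ rows per block. The expected cost is thus at most $2ja+4j(n+1)u^{-2}e^{-uD}$. By Markov's inequality, some pattern has both cost and error at most three times their expectations. □

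**Lemma 4.** *Let $d$ be large in terms of $j$. Every step admits a collision and a representation as in Lemma 3, with $\kappa=1/2$, $G=e^{8d}$ and*

$$\sum_iA(W_i)\le(82+4j)\sum_iA_d(\text{row }i).$$

*Proof.* Suppose first that some row has $\psi(0)\ge2d$. By (2.1), that row has $A_d\ge d^2$, and every row has $A\le5A_d+4d^2$. Take $\varepsilon=0$, let $W_i$ be the row itself, and let $Y_i$ be constant.

Otherwise each row $i$ has an entry $\sigma(i)$ of overlap at least $\nu=e^{-2d}/j$. Call a nonzero entry *tame* if $|\ln(K^Q/K^P)|\le3d$ there. The entries $\sigma(i)$ are tame. Take a collision of largest weight $\varepsilon$ among those using only tame entries, with $\varepsilon=0$ if there is none. Then

$$O(i,z)\le\varepsilon/\nu\quad\text{for every tame }z\ne\sigma(i).\tag{3.5}$$

Indeed, if $\sigma$ is not injective, then $\varepsilon\ge\nu$. If it is a permutation, changing its value at $i$ to $z$ gives a collision of weight at least $\nu O(i,z)$.

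Fix a row and let $U$ be its tame set. Let $W$ be an outcome of the uncut row, with all of $U$ merged into one symbol $*$. Let $Y$ be an independent outcome of the uncut row conditioned on $U$. The row is generated by returning $Y$ if $W=*$, and $W$ otherwise.

***The observation $Y$.*** The symbol $*$ has probability at least $\nu/2$ under both hypotheses. Hence $|Z_Y|\le3d+\ln4+\ln(2/\nu)\le6d$. By (3.5),

$$\Pr(Y\ne\sigma(i))\le4je^{3d}\varepsilon/\nu^2=4j^3e^{7d}\varepsilon .$$

Now (2.2) gives $\mathbb E|Z_Y|\le e^{8d}\varepsilon$.

***The observation $W$.*** Below, $R,\psi,\delta$ without subscripts belong to the original row. For $|s|\ge3d$, the symbol $*$ contributes nothing to $\delta_W(s)$. The other entries are the original ones times a common factor of at most two. So $\delta_W(s)\le2\delta(s)$. Also $R_W\ge R/2$. Using the first inequality when $\delta(s)\le1/4$ and the second otherwise, we get

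$$\psi_W(s)\le4\psi(s)\qquad(|s|\ge3d).\tag{3.6}$$

Put $m=\psi(2d)+\psi(-2d)$. We claim that $\psi_W(0)\le13m$.

- If $m\le1/8$, then $\delta_W(0)\le2\sum_{z\notin U}\max(K^P,K^Q)(i,z)\le4(\delta(2d)+\delta(-2d))\le4m$. So $\psi_W(0)\le8m$.
- If $1/8<m\le d/2$, note that the entries outside $U$ contribute at most $2e^{-d}$ to $R(2d)\ge e^{-m}$. So $K^P(i,U)\ge e^{-m}/2$, and symmetrically for $Q$. Thus $\psi_W(0)\le m+\ln4\le13m$.
- If $m>d/2$, then $\psi_W(0)\le\ln(2/\nu)\le6m$.

By (2.1) and (3.6), $A(W)\le A_{3d}(W)+78dm\le82A_d(\text{row})$. □

***Proof of Theorem 2.*** Lemma 2 covers $j=2$. For $j\ge3$, put

$$L'=L-\ln3,\qquad D=\tfrac1{12}\ln^{(j-3)}L',\qquad d'=\tfrac1{10}\ln D .$$

Apply Lemma 4 with $d'$, and then Lemma 3. Here $uD=e^{2d'}/(8j)$. For large $L$ we obtain a program of width $j-1$, length at most $n+1$ and error at most $e^{-L'}$. Its cost at level $D$ is at most

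$$C\big(\operatorname{cost}_{d'}+n\exp(-e^{d'})\big).$$

The induction hypothesis now gives the asserted inequality with $d'$ in place of $d$. Its right side is nonincreasing in the level, and $d'\ge d$ for large $L$. □

For Gaussians, $\delta(s)\le Ce^{-cs^2}$ and $\delta(0)<1$, so $A_d(P,Q)\le Ce^{-cd^2}$. Theorem 2 and (2.3) give the lower bound in Theorem 1(b). For a common finite support, $A_d(P,Q)=0$ for large $d$. Lemma 2 then recovers the known fact that $N_2(L)=\infty$ for large $L$.

**Remark.** If both Kullback–Leibler divergences are finite, then $\psi\le C\delta$ and $\int\delta\le\mathbb E_P|Z|+\mathbb E_Q|Z|<\infty$. Hence $A_d(P,Q)\to0$ as $d\to\infty$. Theorem 2 shows that every fixed number of states has error at least $\exp(-o(\sqrt n))$.

### 3.3 The exact exponent for finite supports

We may assume that the test is deterministic, since its random choices can be fixed without increasing the error. Every entry of a step is then a pair $(p,q)=(P(E),Q(E))$. For $\theta=1/(1+\gamma)$ and a constant $\Lambda\ge1$, it satisfies

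$$q\le p^\theta,\qquad p\le q^\theta,\qquad q\le\Lambda p,\qquad p\le\Lambda q.\tag{3.7}$$

Put $C_*=2\Lambda/\theta$. The derivative of $C_*x^\theta$ on $(0,1]$ is at least $2\Lambda$, so

$$C_*x^\theta+2\Lambda v\le C_*(x+v)^\theta\qquad(x,v\ge0,\ x+v\le1).\tag{3.8}$$

**Lemma 5.** *A three-state test with $n$ samples has error at least $cn^{-\gamma}$.*

*Proof.* Define

$$\mathcal K=\{(x,y)\in[0,1]^2:\ y\le C_*x^\theta,\ 1-x\le C_*(1-y)^\theta\},\qquad g(a,b)=\min_{(x,y)\in\mathcal K}\big(ax+b(1-y)\big).$$

The compact set $\mathcal K$ contains $(0,0)$ and $(1,1)$ but not $(0,1)$. Hence $c\min(a,b)\le g(a,b)\le\min(a,b)$. Maximizing $bC_*x^\theta-ax$ over $x\ge0$ gives

$$g(a,b)\ge b-Cb^{1+1/\gamma}\qquad(a\ge1/3).\tag{3.9}$$

The same holds with $a$ and $b$ exchanged.

Let $(a_i,b_i)$ be the two probabilities of state $i$ at time $t$. Put $\Phi_t=\sum_ig(a_i,b_i)$ and $r_t=\sum_i\min(a_i,b_i)$, so that $cr_t\le\Phi_t\le r_t$.

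Suppose $r_{t+1}<1/3$. At time $t+1$, one state has $a_i\ge1/3$ and $b_i\le r_{t+1}$. Assign it the point $(0,0)$. Another has $b_i\ge1/3$ and $a_i\le r_{t+1}$. Assign it $(1,1)$. Assign the third state its minimizer $(x,y)\in\mathcal K$. By (3.9), the total value of these assignments is at most $\Phi_{t+1}+Cr_{t+1}^{1+1/\gamma}$.

Pull the assignments back through the step, which preserves their total value. A state at time $t$ receives

$$(x',y')=(p_1+p_0x,\ q_1+q_0y),$$

where $(p_1,q_1)$ and $(p_0,q_0)$ are its entries leading to the second and third states. By (3.7) and (3.8),

$$y'\le\Lambda p_1+C_*(p_0x)^\theta\le C_*(x')^\theta .$$

The other constraint is symmetric, so $(x',y')\in\mathcal K$. Therefore

$$\Phi_t\le\Phi_{t+1}+C\Phi_{t+1}^{1+1/\gamma}.$$

After enlarging $C$, this also holds when $r_{t+1}\ge1/3$. It implies $\Phi_{t+1}^{-1/\gamma}\le\Phi_t^{-1/\gamma}+C/\gamma$. Since $\Phi_0\ge c$, we conclude that $r_n\ge\Phi_n\ge cn^{-\gamma}$. □

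For larger $w$ we remove two states while keeping the exact exponent.

**Lemma 6.** *Let $w\ge4$ and $0<\zeta<1/\gamma$, and let $D$ be large in terms of $P,Q,w,\zeta$. Every $w$-state test with $n$ samples yields a program of width $w-2$ and length at most $n+2$, with at most nine times the error and with $\operatorname{cost}_D\le nD^{-\zeta}$.*

*Proof.* In this proof, fix $\theta<1/(1+\gamma)$ and $\xi>0$ such that $(1-\xi)\theta/(1-\theta)>\zeta$.

***First cut.*** Let $c_0$ be the smallest probability of a symbol under $P$ or $Q$. If a step has no collision of positive weight, its rows have disjoint supports. It is then a fixed permutation and can be removed by relabelling. Every remaining step has a collision of weight $c_0$.

Cut with $\varepsilon_t=c_0$ and a small constant $\kappa$. Entries $(0,0)$ and $(1,1)$ are unchanged in (3.3), and there are only finitely many other entries. By continuity, for small $\kappa$ all uncut entries satisfy (3.7) with the present $\theta$ and some $\Lambda$. So do the entries of cuts. Define $C_*$ accordingly.

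Let $T$ denote the number of uncut steps in a block. Call the block *long* if $T>T_0=(\ln D)^{3/2}$, and *short* otherwise. The expected sum of $T$ over the long blocks is at most $(n+1)\sum_{T>T_0}T(1-\kappa c_0)^T$. For large $D$, we can therefore fix a pattern with at most three times the error in which this sum is at most $nD^{-1/\gamma}$.

Each row of a block, or of a consecutive part of it, has $|Z|\le CT$. By Lemma 1 it also has area at most $CT$. In a short block, (2.1) shows that each such row has an entry of overlap at least

$$\nu=e^{-C\sqrt{T_0}}/w=D^{-o(1)}.$$

***Short blocks.*** Consider a short block, and let $\varepsilon$ be its largest collision weight. We claim that each of its rows has an outcome whose probability under both hypotheses is at least

$$1-B\varepsilon^\theta,\qquad B=\max\{\nu^{-2},\ 2wC_*(T_0+1)/\nu\}=D^{o(1)}.\tag{3.10}$$

This is trivial if $\varepsilon\ge\nu^2$. Otherwise choose $\omega\in(\varepsilon/\nu,\nu]$. For each of the $w-1$ starting states $i$, let $S_\tau(i)$ be the set of states occupied after $\tau$ steps with probability at least $\omega$ under both hypotheses. These sets are nonempty.

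For fixed $\tau$ they are also disjoint. If two of them shared a state, we could follow an entry of overlap $\nu$ from that state to the end of the block. Giving every other row an entry of overlap $\nu$ would produce a collision of weight at least $\omega\nu>\varepsilon$.

There are $w$ states, so $|S_\tau(i)|\le2$. At the end of the block there are only $w-1$ states, and each set is a singleton.

Start at $i$ and kill the process when it leaves $S_\tau(i)$. Put $\eta=w(T_0+1)C_*\omega^\theta$, and suppose that $\eta\le1/2$. We show by induction that each step kills mass at most $wC_*\omega^\theta$ under each hypothesis, and that the surviving masses $(x,y)$ of each state satisfy

$$y\le C_*x^\theta,\qquad x\le C_*y^\theta.\tag{3.11}$$

This holds initially. Before a step, at least half the mass survives under each hypothesis, on at most two states. One of them, say the second, has $y_2\le2x_2$. By (3.7) and (3.8), the flow $(x',y')$ into any state satisfies

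$$y'=q_1y_1+q_2y_2\le C_*(p_1x_1)^\theta+2\Lambda p_2x_2\le C_*(x')^\theta .$$

The other inequality in (3.11) is symmetric. If the receiving state is outside the next set $S_\tau(i)$, then $\min(x',y')<\omega$, so $\max(x',y')\le C_*\omega^\theta$. This completes the induction.

The final singleton thus has probability at least $1-2\eta$, a statement that is trivial for $\eta>1/2$. Letting $\omega\downarrow\varepsilon/\nu$ proves (3.10).

***Second cut.*** We apply Lemma 3, now with $\kappa=1/2$, to the program whose steps are the blocks. Define $\varepsilon_0$ by $\varepsilon_0^{\theta-1}=D^{1-\xi}$.

- For a long block, use weight zero, let $W$ be the row, and let $Y$ be constant. These blocks contribute at most $CnD^{-1/\gamma}$ to $a$.
- For a short block with $\varepsilon<\varepsilon_0$, do the same. By (3.10), each row has $\psi(0)\le2B\varepsilon_0^\theta$, and $\psi$ vanishes for $|s|>CT_0$. Its area is at most $D^{-(1-\xi)\theta/(1-\theta)+o(1)}$.
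- For a short block with $\varepsilon\ge\varepsilon_0$, use weight $\varepsilon$, let $W$ be constant, and let $Y$ be the uncut row. Then $|Z|\le CT_0$. By (2.2) and (3.10), $\mathbb E|Z|\le CT_0B\varepsilon^\theta\le D^{1-\xi+o(1)}\varepsilon$.

Thus $a=o(nD^{-\zeta})$, and we may take $G=D^{1-\xi+o(1)}$. Then $u^{-2}e^{-uD}$ decays faster than any power of $D$, and Lemma 3 gives the result. □

***Proof of the lower bound in Theorem 1(a).*** Lemma 5 covers $w=3$. For $w\ge4$, put $L'=L-\ln9$ and $D=\frac1{12}\ln^{(w-4)}L'$. Apply Lemma 6, and then Theorem 2 with $j=w-2$. For each $\zeta<1/\gamma$ and all large $L$, this gives $L^2\le CnD^{-\zeta}$. Finally, $\ln D=\ln^{(w-3)}L+O(1)$. □

## 4 Finite-State Architectures That Achieve the Optimal Error

### 4.1 The architecture

A test has *exponents* $(a,b)$ if it errs with probability at most $e^{-a}$ under $P$ and at most $e^{-b}$ under $Q$. The AND of $m$ independent copies decides $Q$ if all copies do, and has exponents $(ma,\,b-\ln m)$. The OR decides $Q$ if some copy does, and has exponents $(a-\ln m,\,mb)$. Either operation needs one more state: run the copies in turn, and enter an absorbing state once the answer is known.

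**Base test for finite supports.** Let $a,b\ge1$. After exchanging the hypotheses if necessary, (3.1) provides an event $E$ with $q=Q(E)$ and $p=P(E)=q^{1+\gamma}$. Let $r$ be the least integer with $(q/p)^r\ge2be^a$. Two states can check whether $r$ consecutive samples all lie in $E$.

Take the OR of $m=\lceil bq^{-r}\rceil$ such checks. Its errors are at most $mp^r\le e^{-a}$ and $(1-q^r)^m\le e^{-b}$. So three states attain $(a,b)$ with

$$mr\le Cb\,(be^a)^{1/\gamma}(a+\ln b)\tag{4.1}$$

samples.

**Base test for Gaussians.** Let $E=\{dQ/dP\ge2be^a\}$, so that $Q(E)\ge\exp(-C(a+\ln b)^2)$. Decide $Q$ if one of $\lceil b/Q(E)\rceil$ samples lies in $E$. By the same calculation, two states attain $(a,b)$ with at most

$$2b\exp\big(C(a+\ln b)^2\big)\tag{4.2}$$

samples.

Each further state replaces the argument of the overhead by its logarithm.

**Lemma 7.** *Suppose that $v$ states attain $(1,b)$ with at most $b\rho(b)$ samples for all large $b$. Fix $k\ge0$. Let $a\ge b\ge\ln(2a)$ with $b$ large, and put $b_0=b$ and $b_{i+1}=\ln(4b_i)$. Then $v+1+k$ states and $4^{k+1}ab\,\rho(2b_k)$ samples suffice to attain $(a,b)$ if $k$ is even, and $(b,a)$ if $k$ is odd.*

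*Proof.* For $k=0$, take the AND of $\lceil a\rceil\le2a$ tests with exponents $(1,2b)$.

For $k\ge1$, apply the induction hypothesis to the pair $(2b,b_1)$. It gives a test with $v+k$ states and at most $4^k\cdot2bb_1\,\rho(2b_k)$ samples. Its exponents are $(2b,b_1)$ if $k$ is odd and $(b_1,2b)$ if $k$ is even.

Combine $m=\lceil a/b_1\rceil\le2a/b_1$ copies, by OR in the first case and by AND in the second. The exponent $b_1$ becomes at least $a$. The exponent $2b$ becomes at least $2b-\ln(2a)\ge b$. Multiplying the sample size by $m$ gives the stated bound. □

***Proof of the upper bounds in Theorem 1.*** Exponents $(L+1,L+1)$ give error at most $e^{-L}$. For $a=b=L+1$, we have $b_k=\ln^{(k)}L+O(1)$.

In part (a), use (4.1) for $w=3$. For $w\ge4$, use Lemma 7 with $v=3$, $k=w-4$ and $\rho(b)=Cb^{1/\gamma}\ln b$.

In part (b), use (4.2) for $w=2$. For $w\ge3$, use Lemma 7 with $v=2$, $k=w-3$ and $\rho(b)=\exp(C\ln^2b)$. □

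### 4.2 Error with respect to sample size

Inverting Theorem 1 gives the rates of decay.

**Corollary 1.** *Let $\operatorname{err}_w(n)$ be the least error of a $w$-state test with $n$ samples. As $n\to\infty$, the quantity $-\ln\operatorname{err}_w(n)$ is as in Table 1.*

Table 1. The optimal value of $-\ln\operatorname{err}_w(n)$

| States | Common finite support | Gaussian shift |
|---|---|---|
| $2$ | $\Theta(1)$ | $\Theta(\sqrt{\ln n})$ |
| $3$ | $(\gamma+o(1))\ln n$ | $\exp(\Theta(\sqrt{\ln n}))$ |
| $4$ | $n^{\gamma/(2\gamma+1)+o(1)}$ | $\sqrt n\,\exp(-\Theta((\ln\ln n)^2))$ |
| $w\ge5$ | $\sqrt n\,/\,(\ln^{(w-4)}n)^{1/(2\gamma)+o(1)}$ | $\sqrt n\,\exp(-\Theta((\ln^{(w-2)}n)^2))$ |

For example, take a coin whose probability of heads is $1/3$ or $2/3$. Then $\gamma=\ln2/\ln(3/2)\approx1.71$. Up to lower-order terms in the powers, the optimal error is about $n^{-1.71}$ with three states, $\exp(-n^{0.387})$ with four, and $\exp(-\sqrt n/(\ln n)^{0.292})$ with five.

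## 5 Conclusion

We have determined how fast a time-varying learner with a fixed number of states can distinguish two distributions with a common finite support. The third state makes learning possible, and the fourth makes the error stretched-exponentially small. The fifth brings $-\ln\operatorname{err}$ to $n^{1/2-o(1)}$, and no fixed number of states reaches order $\sqrt n$. One constant $\gamma$ controls every level, and nested AND/OR tests attain all of these rates.

Some questions remain. We have not identified the $o(1)$ terms for finite supports or the constants in the Gaussian rates. It would also be interesting to treat three or more hypotheses, where the risk is a piecewise linear function of several variables.

## References

[1] B. Liu and Y. Liang. Optimal function approximation with Relu neural networks. arXiv preprint, September 2019.

[2] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.

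[3] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.

[4] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory*, 1975.

[5] T. M. Cover, M. A. Freedman and M. E. Hellman. Optimal finite memory learning algorithms for the finite sample problem. *Information and Control*, 1976.

[6] W. P. Tay, J. N. Tsitsiklis and M. Z. Win. On the subexponential decay of detection error probabilities in long tandems. *IEEE Transactions on Information Theory*, 2008.

[7] K. Drakopoulos, A. Ozdaglar and J. N. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory*, 2013.

[8] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[9] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

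[10] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[11] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[12] Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

[13] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.
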